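# Optimal Local Search in Smooth Convex Sets Given by a Membership Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kannan and Nolte showed that a random greedy algorithm minimizes a linear function over a smooth convex set in $\mathbf R^n$ to within $\epsilon$ using $O^*(n\delta D^3/\epsilon^2)$ calls to a membership oracle. Here $\delta$ bounds the curvature and $D$ the diameter.

We add a learned drift to the random step and obtain $O(nD\sqrt{\delta/\epsilon})$ calls whenever $\delta\epsilon^2\le D$. This bound has no logarithmic factor, and it is optimal up to a constant when it lies between a large multiple of $n$ and $n^2$. Moreover, only the sum of the principal curvatures matters. If this sum is $O(H)$, an optimum lies within distance $R$, and $T=HR^2/\epsilon$, then $O(\log(R/\epsilon)+\min\{T,\sqrt{nT}\})$ calls suffice whenever $H\epsilon^2\le nR$. A matching lower bound holds for $T\le n^3$.

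## 1. Introduction

This paper studies local search for minimizing $c\cdot x$ over a closed convex set $K\subset\mathbf R^n$, where $|c|=1$ and $n\ge2$. We are given a membership oracle for $K$, a point $x_f\in K$, and a number $R$ such that some minimizer $x^*$ satisfies $|x^*-x_f|\le R$. We write $\mathrm{Opt}=c\cdot x^*$ and call $c\cdot x-\mathrm{Opt}$ the *gap* of $x$. The task is to find a point of $K$ with gap at most $\epsilon$, where $0<\epsilon\le R/2$.

The algorithm of Kannan and Nolte [8] picks a random point near the current one and accepts it if it is feasible and better. Their main theorem [8, Theorem 3] bounds the number of oracle calls by $O^*(n\delta D^3/\epsilon^2)$. The parameter $\delta$ measures the largest curvature of the border, $D$ is the diameter of $\{x\in K:c\cdot x\le c\cdot x_f\}$, and $O^*$ hides logarithmic factors.

Our algorithm keeps the greedy rule and changes the proposal. Besides the feasible point $x$ it stores a target $z$, which need not be feasible. A round has two oracle calls. One tests a point obtained by moving $x$ slightly towards $z$ and adding a Gaussian vector that is flattened in the direction $c$. The other tests a perturbed random point of that short move, and if this point is feasible, $z$ is shifted along the perturbation. A round takes $O(n)$ arithmetic operations and Gaussian samples. It contains no line search and computes no normal vector.

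In the setting of [8] we obtain $O(nD\sqrt{\delta/\epsilon})$ calls if $\delta\epsilon^2\le D$, and never more than $O(n\delta D^2/\epsilon)$. This follows from a theorem with a weaker hypothesis, in which $n\delta$ is replaced by a bound $H$ on the sum of the curvatures, and $D$ by $R$. For example, the set $\{x:x_n\ge\sum_{i<n}x_i^2/i^2\}$ has $H=2$, while $n\delta\ge n$. With $T=HR^2/\epsilon$ and $H\epsilon^2\le nR$, the number of calls is

$$O\left(\log(R/\epsilon)+\min\{T,\sqrt{nT}\}\right).\tag{1}$$

In particular it stays bounded as the dimension grows. We apply this to Probabilistic Constrained Programming. We then show that no randomized algorithm improves on (1) by more than a constant factor, provided that $T\le n^3$ and that $n$, $T$ and $R/\epsilon$ exceed an absolute constant.

## 2. Comparison

For general convex bodies with known inner and outer balls, Lee, Sidford and Vempala [9] need $O^*(n^2)$ membership calls, and Vempala [16] proved that $\Omega(n^2/\log^2n)$ are necessary. Apart from its additive logarithm, (1) is $o(n^2)$ whenever $T=o(n^3)$.

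For smooth sets the closest work is that of Liu and Grimmer [10], whose accelerated methods take $O(1/\sqrt\epsilon)$ iterations. Each iteration uses an exact line search and a normal vector. The constant depends on the largest curvature, on the size of the set and on the position of an interior center. Estimating a normal from membership calls, coordinate by coordinate, takes about $n$ binary searches. That route therefore gives order $n/\sqrt\epsilon$, multiplied by logarithmic and geometric factors. Our bound has neither kind of extra factor, and it replaces $n\sqrt\delta$ by $\sqrt{nH}$, which can be smaller by a factor of order $\sqrt n$.

Related bounds are known for unconstrained minimization of a convex function with $L$-Lipschitz gradient. With $A=LR^2/\epsilon$, Nesterov and Spokoiny [12] use $O(n\sqrt A)$ real function values. Richtárik and Mahran [14] use $O(\sqrt A\,[n\log(2nA)+\log^2(2A)])$ comparisons, so their one-bit queries cost a logarithmic factor. Yue, Yang, Fang and Lin [17] obtain bounds for quadratics, from function values, in terms of the trace of the Hessian and related spectral sums. Their extension to general functions assumes a Lipschitz Hessian and has a term linear in $n$. Our parameter $H$ is the analogue of this trace for sets. Dorn et al. [5] prove a lower bound for function values. Our lower bound, like the one in [14], is a reduction from theirs.

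Several ingredients are borrowed. The pair $x,z$ is modelled on Nesterov's acceleration [11], and a learned bias in random search goes back at least to Solis and Wets [15]. The target is updated by online gradient descent [18] with a one-point gradient estimate [6]. Learning a step from gradients at a random point of that step is the device of Cutkosky, Mehta and Orabona [4]. The exponent $2/3$ of $HR$ in Theorem 1 also occurs for ball oracles [3].

Our contribution is to apply these tools to the local conductance [7] of $K$, the probability that a random step ends in $K$. For a flattened step we bound this probability using only the mean curvature, and a single membership call gives an unbiased estimate of its gradient.

## 3. Smoothness

Condition (3) of [8] says the following. If $x$ is a border point with outer unit normal $\nu$ and $r\le1$, then $x+y\in K$ whenever $|y|\le r$ and $-\nu\cdot y\ge\delta r^2$. We call such a set *$\delta$-smooth*. We need less.

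**Definition 1** *Let $H>0$. The set $K$ is $H$-smooth in the mean if for every border point $x$ there are a unit vector $\nu_x$ and a positive semidefinite matrix $Q_x$ with $\operatorname{tr}Q_x\le H$, such that $x+y\in K$ for all sufficiently short $y$ with*
$$\nu_x\cdot y+y^TQ_xy\le0.$$

Taking $r=|y|$ and $Q_x=\delta I$ shows that a $\delta$-smooth set is $n\delta$-smooth in the mean. If the border is twice continuously differentiable, it is enough that the principal curvatures sum to less than $2H$ at every point.

In this section $K$ is $H$-smooth in the mean. Put $\rho=1/(2H)$ and $o_x=x-\rho\nu_x$, and let $B_x$ be the closed ball with center $o_x$ and radius $\rho$. We have $x+y\in B_x$ exactly when $\nu_x\cdot y+H|y|^2\le0$. So $K$ contains the part of $B_x$ near $x$, and $\nu_x$ is the only outer unit normal at $x$. Hence $K$ is the intersection of the halfspaces $S_x=\{p:\nu_x\cdot(p-x)\le0\}$.

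The first lemma is a form of Blaschke's rolling theorem [2]. We prove it because $K$ may be unbounded. A *slab* is the region between two parallel hyperplanes.

**Lemma 1** *If $K$ is not a slab, then $B_x\subset K$ for every border point $x$.*

**Proof:** Outside $K$ define $W(q)=|q|^2-(\operatorname{dist}(q,K)+\rho)^2$. Let $p\notin K$ have nearest point $x\in K$. For $q$ near $p$, the point of $B_x$ nearest to $q$ is near $x$ and so lies in $K$. Thus $\operatorname{dist}(q,K)+\rho\le|q-o_x|$, that is,
$$W(q)\ge2o_x\cdot q-|o_x|^2,\tag{2}$$
with equality at $q=p$. A continuous function on an interval with a local affine support at every point is convex. So $W$ is convex on every segment that misses $K$, and (2) holds along any such segment starting at $p$.

Let $x,x'$ be border points whose normals satisfy $\nu+\nu'\ne0$. For large $t$ the segment from $p=x+t\nu$ to $p'=x'+t\nu'$ misses $K$. Indeed, $(\nu+\nu')\cdot q$ is bounded above on $K$ and tends to infinity uniformly on the segment. Therefore
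$$2o_{x'}\cdot p'-|o_{x'}|^2=W(p')\ge2o_x\cdot p'-|o_x|^2.$$
Dividing by $t$ and letting $t\to\infty$ gives $\nu'\cdot o_x\le\nu'\cdot o_{x'}$, which means $B_x\subset S_{x'}$.

Now suppose $B_x\not\subset K$. Then $B_x\not\subset S_{x'}$ for some $x'$. This forces $\nu_{x'}=-\nu_x$, and the slab $S_x\cap S_{x'}$ has width less than $2\rho$. A border point with a normal other than $\pm\nu_x$ would have its ball inside this slab, which is impossible. So $K$ is this slab. $\square$

For the rest of the section $K$ is not a slab. We write $\xi$ for a standard Gaussian vector in $\mathbf R^n$ and put $\xi^\perp=\xi-(c\cdot\xi)c$. The next lemma represents $K$ by a function that changes little under Gaussian averaging.

**Lemma 2** *There is a convex, differentiable, 1-Lipschitz function $\Phi$ with $K=\{\Phi\le0\}$ and the following properties.*

*(a) If $\Phi(p)\ge0$, then $\Phi(p)=\operatorname{dist}(p,K)$.*

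*(b) At every border point $x$ we have $\Phi(x)=0$ and $\Phi(x+y)\ge\nu_x\cdot y$ for all $y$.*

*(c) $\mathbf E\,\Phi(p+\sigma\xi)\le\Phi(p)+3H\sigma^2$ for all $p$ and all $\sigma>0$.*

**Proof:** Let $s(p)=\sup_x\nu_x\cdot(p-x)$, where $x$ ranges over the border. This is the signed distance to the border, negative inside $K$. It is convex and 1-Lipschitz. Every $p$ equals $x+s(p)\nu_x$ for a nearest border point $x$, and $s(o_x)=-\rho$ by Lemma 1. Define
$$\chi(a)=\begin{cases}a,&a\ge0,\\ a+2Ha^2,&-\rho/2\le a\le0,\\ -\rho/4,&a\le-\rho/2,\end{cases}$$
and $\Phi=\chi\circ s$. The function $\chi$ is convex, $\chi(a)\ge a$, $0\le\chi'\le1$, and $\chi'$ is $4H$-Lipschitz. This gives every assertion except differentiability and (c).

Fix a border point $x$ and write $\nu,Q$ for $\nu_x,Q_x$. Let $v\perp\nu$ be short, and put $b=v^TQv+|v|^{5/2}$. The vector $y=v-b\nu$ satisfies $\nu\cdot y+y^TQy=-|v|^{5/2}+O(|v|^3)\le0$, so $x+y\in K$. Hence
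$$s(x+v)\le b=v^TQv+o(|v|^2).\tag{3}$$
For $a>-\rho$ put $\theta=\theta(a)=\min\{1,1+a/\rho\}$. Then
$$s(x+a\nu+v)\le a+\theta\,s(x+v/\theta).\tag{4}$$
For $a\ge0$ this is the Lipschitz property. For $a<0$ it is convexity, applied to $x+a\nu+v=(1-\theta)o_x+\theta(x+v/\theta)$.

Let $p=x+a\nu$ with $a=s(p)\ge-\rho/2$, and let $y=t\nu+v$ with $v\perp\nu$. By (3), (4) and the continuity of $\theta$,
$$s(p+y)\le a+t+v^TQv/\theta(a)+o(|y|^2).$$
Since $\chi'(a)\le\theta(a)$, it follows that
$$\Phi(p+y)\le\Phi(p)+\chi'(a)t+v^TQv+2Ht^2+o(|y|^2).$$
If instead $s(p)<-\rho/2$, then $\Phi$ is constant near $p$. So at every $p$ there is a positive semidefinite $M_p$ with $\operatorname{tr}M_p\le3H$ and
$$\Phi(p+y)+\Phi(p-y)-2\Phi(p)\le2y^TM_py+o(|y|^2).\tag{5}$$

By (5), all sufficiently small second differences of $\Phi-4H|\cdot|^2$ at any given point are negative, so this function is concave. As $\Phi$ is also convex, it is differentiable with Lipschitz gradient. Its Hessian exists almost everywhere and has trace at most $6H$ by (5). Gaussian integration by parts now gives
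$$\mathbf E\,\Phi(p+\sigma\xi)-\Phi(p)=\frac12\int_0^{\sigma^2}\mathbf E\operatorname{tr}\nabla^2\Phi(p+\sqrt t\,\xi)\,dt\le3H\sigma^2.\qquad\square$$

We now define the flattened step and its local conductance. For $0<\eta\le1/(80H)$ let
$$\sigma=\sqrt{\eta/(80H)},\qquad w(\xi)=\sigma\xi^\perp+\eta(c\cdot\xi)c,\qquad F(p)=\Pr(p+w(\xi)\in K).\tag{6}$$
Note that $\sigma\ge\eta$. The function $F$ is smooth and positive. It is log-concave, because a convolution of log-concave functions is log-concave [13].

**Lemma 3** *(a) $F(x)\ge1/4$ for every $x\in K$.*

*(b) If $b\perp c$, then $\sigma\,b\cdot\nabla F(p)=\mathbf E[(b\cdot\xi^\perp)\mathbf 1(p+w(\xi)\in K)]$.*

*(c) $\nabla F(p)\cdot(q-p)\ge-\ln4-\operatorname{dist}(q,K)/\eta$ for all $p,q$.*

**Proof:** Write $w=w(\xi)$, and first let $x$ be a border point. The variable $Y=\Phi(x+w)-\nu_x\cdot w$ is nonnegative. Adding an independent centered Gaussian multiple of $c$ to $w$ gives the distribution of $\sigma\xi$. So Jensen's inequality and Lemma 2(c) give $\mathbf EY\le3H\sigma^2$, and $\Pr(Y>\eta/4)\le12H\sigma^2/\eta=0.15$.

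The Gaussian $\nu_x\cdot w$ has variance at least $\eta^2$, so it is at most $-\eta/4$ with probability at least $0.4$. Hence $\Phi(x+w)\le0$ with probability at least $1/4$.

For general $x\in K$, the line $x+\mathbf Rc$ meets $K$ in a segment or in a ray with direction $c$, since the objective is bounded below. For a segment, (a) follows from log-concavity and the bound at the two ends. For a ray, $K+tc\subset K$ for all $t\ge0$, so $F$ does not decrease along the ray. This proves (a).

Write $w=V\xi$, where $V$ is symmetric with eigenvalues $\sigma$ and $\eta$. Differentiating the Gaussian density gives $\nabla F(p)=\mathbf E[V^{-1}\xi\,\mathbf 1(p+w\in K)]$. This proves (b) and also $|\nabla F|\le1/\eta$.

Let $q'$ be the point of $K$ nearest to $q$. By concavity of $\ln F$, part (a) and $F\le1$,
$$\nabla F(p)\cdot(q'-p)\ge F(p)\ln\frac{F(q')}{F(p)}\ge-\ln4.$$
Replacing $q'$ by $q$ loses at most $|q-q'|/\eta$, which proves (c). $\square$

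## 4. The random greedy method with drift

The algorithm is given in Figures 1 and 2. It receives $H$, $R$ and $\epsilon$, and it computes with real numbers. Our main result is the following.

**Theorem 1** *Let $K$ be $H$-smooth in the mean and $T=HR^2/\epsilon$. Driftgreedy always returns a point of $K$, and with probability at least $3/4$ this point has gap at most $\epsilon$. The number of calls to the membership oracle is*
$$O\left(\log\frac R\epsilon+\min\left\{T,\ \sqrt{nT}+(nH^2R^2)^{1/3}\log^2\frac R\epsilon\right\}\right).$$
*If $H\epsilon^2\le nR$, this is $O(\log(R/\epsilon)+\min\{T,\sqrt{nT}\})$. All constants are absolute.*

**Corollary 1** *Let $K$ be $\delta$-smooth, let $\{x\in K:c\cdot x\le c\cdot x_f\}$ have diameter at most $D$, and let $\epsilon\le D/2$. Then $O(n\delta D^2/\epsilon)$ calls suffice for the same guarantee. If $\delta\epsilon^2\le D$, then $O(nD\sqrt{\delta/\epsilon})$ calls suffice.*

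```
Procedure Driftgreedy(x_f, H, R, ε)
begin
   By bisection between x_f and x_f − 2Rc find x ∈ K within ε/2
      of the best point of K on this line;
   Δ_0 = min{R, 4HR²};   J = max{0, ⌈log₂(Δ_0/ε)⌉};
   For j = 1, ..., J
      Repeat 2^14 (J − j + 2) times:  x = Halve(x, Δ_0/2^j);
   Return x;
end;
```
**Figure 1. The algorithm Driftgreedy**

For $0<\Delta\le\min\{R,2HR^2\}$, the procedure Halve uses the parameters
$$d=\min\left\{n,\frac{2^{13}HR^2}\Delta\right\},\qquad\frac1\tau=50+\sqrt{\frac{dHR^2}\Delta}+(dH^2R^2)^{1/3},\qquad\eta=\min\left\{\frac{\tau\Delta}8,\frac1{80H}\right\}.$$
Note that $d\ge1$. With $\sigma$ and $w$ as in (6), it also uses
$$N=\left\lceil\frac{64}\tau+2^{10}d\left(\frac{R\tau}\sigma\right)^2\right\rceil,\qquad\lambda=\frac R{\sqrt{dN}}.$$

```
Procedure Halve(x, Δ)
begin
   Draw ℓ uniformly from [c·x − 2Δ, c·x];
   z = x_f + (ℓ − c·x_f) c;
   Repeat N times (one round)
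      Draw independent standard Gaussians ξ, ξ' and t uniform in [0, τ];
      p  = z + exp(−t)(x − z) + w(ξ);
      x' = z + exp(−τ)(x − z) + w(ξ');
      If p ∈ K then z = z + λ ξ^⊥;
      If x' ∈ K and c·x' < c·x then x = x';
   End(repeat);
   Return x;
end;
```
**Figure 2. The procedure Halve**

The theorem rests on the following statement about one call of Halve.

**Proposition 1** *Suppose $K$ is not a slab and $0<\Delta\le\min\{R,2HR^2\}$. Let $x\in K$ have gap at most $2\Delta$ and satisfy $c\cdot x\le c\cdot x_f$. With probability at least $2^{-14}$, Halve$(x,\Delta)$ returns a point with gap at most $\Delta$.*

We prove this with two lemmas, under the hypotheses of the proposition. Fix $\ell$, and let $x_k,z_k$ be the values at the start of round $k$. Always $x_k\in K$ and $c\cdot z_k=\ell$. Put
$$y_k(t)=z_k+e^{-t}(x_k-z_k),\qquad g_k=\xi^\perp\,\mathbf 1(y_k(t)+w(\xi)\in K),$$
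where $g_k$ uses the draws of round $k$. Then $z_{k+1}=z_k+\lambda g_k$. Let $\bar g_k$ be the expectation of $g_k$ given the earlier rounds. By Cauchy–Schwarz in each direction, $|\bar g_k|\le1$.

Given the earlier rounds, the proposal $x'$ is feasible with probability $F(y_k(\tau))$. The next lemma shows that if this probability is small, the target moves on average towards every nearly feasible point on its level.

**Lemma 4** *For every $q$ with $c\cdot q=\ell$,*
$$F(y_k(\tau))\ge\frac14-\tau\ln4-\frac\tau\eta\operatorname{dist}(q,K)-\frac\tau\sigma\,\bar g_k\cdot(q-z_k).$$

**Proof:** The vector $q-z_k$ is orthogonal to $c$. It equals $(q-y_k(t))-y_k'(t)$, because $y_k'(t)=z_k-y_k(t)$. By Lemma 3(b),
$$\begin{aligned}\frac\tau\sigma\,\bar g_k\cdot(q-z_k)&=\int_0^\tau\nabla F(y_k(t))\cdot(q-z_k)\,dt\\&=\int_0^\tau\nabla F(y_k(t))\cdot(q-y_k(t))\,dt-F(y_k(\tau))+F(x_k).\end{aligned}$$
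Apply Lemma 3(c) to the integrand and Lemma 3(a) to $F(x_k)$. $\square$

Such motion of the target cannot go on for long. When $d=n$ we measure it against a fixed point. When $d<n$ we let the reference point follow the random fluctuations of the target, which removes the dimension from the estimate.

**Lemma 5** *Suppose $0\le\ell-\mathrm{Opt}\le\Delta/512$. There are points $q_k$ with $c\cdot q_k=\ell$, determined by the rounds before $k$, such that*
$$\frac\tau\eta\,\mathbf E\operatorname{dist}(q_k,K)\le\frac1{32}\quad(1\le k\le N),\qquad\sum_{k=1}^N\mathbf E\,\bar g_k\cdot(q_k-z_k)\le R\sqrt{dN}.$$

**Proof:** If $u_{k+1}=u_k+\lambda a_k$ and $|q-u_1|\le R$, then expanding $|q-u_{k+1}|^2$ and summing gives
$$\sum_{k=1}^Na_k\cdot(q-u_k)\le\frac{R^2}{2\lambda}+\frac\lambda2\sum_{k=1}^N|a_k|^2.\tag{7}$$

*Case $d=n$.* Since $\mathrm{Opt}\le\ell\le c\cdot x_f$, the segment from $x^*$ to $x_f$ contains a point $q$ with $c\cdot q=\ell$. It lies in $K$. The vector $q-z_1$ is the projection of $q-x_f$ orthogonal to $c$, so it has length at most $R$. Take $q_k=q$ and apply (7) with $u_k=z_k$ and $a_k=g_k$. As $\mathbf E|g_k|^2\le n$, the right side has expectation at most $R\sqrt{nN}$.

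*Case $d<n$.* Define
$$Z_k=\lambda\sum_{i<k}(g_i-\bar g_i),\qquad q=x^*+(\ell-\mathrm{Opt})c,\qquad q_k=q+Z_k.$$
We have $c\cdot Z_k=0$ and again $|q-z_1|\le R$. Apply (7) with $u_k=z_k-Z_k$ and $a_k=\bar g_k$. Since $q-u_k=q_k-z_k$ and $|\bar g_k|^2\le1\le d$, the second claim follows.

For the first claim, condition on the rounds before $k$. Put $p=x^*+Z_k$ and $\beta(y)=\Phi(p+y)-\Phi(p)-\nabla\Phi(p)\cdot y$. This function is convex and nonnegative, and $\beta(0)=0$. Therefore
$$\begin{aligned}\mathbf E\,\Phi(x^*+Z_{k+1})-\Phi(p)&=\mathbf E\,\beta(\lambda(g_k-\bar g_k))\\&\le\tfrac12\mathbf E\,\beta(2\lambda g_k)+\tfrac12\mathbf E\,\beta(-2\lambda g_k)\\&\le\mathbf E\,\beta(2\lambda\xi^\perp)\le\mathbf E\,\beta(2\lambda\xi)\le12H\lambda^2.\end{aligned}$$
The first and third inequalities use convexity and Jensen's inequality. The second uses $g_k\in\{0,\xi^\perp\}$ and the symmetry of $\xi^\perp$. The last is Lemma 2(c). Summing over the rounds, with $\Phi(x^*)=0$, gives
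$$\mathbf E\,\Phi(x^*+Z_k)\le12H\lambda^2N=12HR^2/d\le\Delta/512.$$

The normal at $x^*$ is $-c$, so $\Phi(x^*+Z_k)\ge0$ by Lemma 2(b). By Lemma 2(a) this value is the distance from $x^*+Z_k$ to $K$. Hence $\mathbf E\operatorname{dist}(q_k,K)\le\Delta/256$. In this case $1/\tau\ge90HR^2/\Delta\ge90H\Delta$, so $\eta=\tau\Delta/8$. The first claim follows. $\square$

**Proof of Proposition 1:** The gap never increases, so assume that it initially exceeds $\Delta$. Then $0\le\ell-\mathrm{Opt}\le\Delta/512$ with probability $2^{-10}$. Fix such an $\ell$.

Call a round *good* if $x'\in K$ and $c\cdot\xi'\le2$, and let $X$ be the number of good rounds. We have $\Pr(c\cdot\xi'>2)\le1/32$ and $\tau\ln4\le1/32$. The choice of $N$ gives $(\tau/\sigma)R\sqrt{dN}\le N/32$. So Lemmas 4 and 5 yield
$$\mathbf EX\ge\sum_{k=1}^N\mathbf E\,F(y_k(\tau))-\frac N{32}\ge\frac N4-\frac{4N}{32}=\frac N8.$$
Since $X\le N$, we get $X\ge N/16\ge4/\tau$ with probability at least $1/16$.

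If round $k$ is good and $x_k$ has gap above $\Delta$, then $c\cdot x_k-\ell\ge\frac{511}{512}\Delta$, and
$$c\cdot x_k-c\cdot x'\ge(1-e^{-\tau})(c\cdot x_k-\ell)-2\eta\ge\frac{\tau\Delta}2-\frac{\tau\Delta}4=\frac{\tau\Delta}4.$$
The proposal is then accepted. Starting from a gap of at most $2\Delta$, the gap cannot stay above $\Delta$ through $4/\tau$ such rounds. The total success probability is at least $2^{-10}\cdot2^{-4}$. $\square$

**Proof of Theorem 1:** The point $x_f-2Rc$ is infeasible, and the bisection takes $O(\log(R/\epsilon))$ calls. If $K$ is a slab, it is orthogonal to $c$. The bisection then reaches gap $\epsilon/2$, and later steps do not increase it.

Suppose $K$ is not a slab. By Lemma 1 it contains the ball of radius $\rho$ about $x^*+\rho c$. If $R\le\rho$, the line $x_f+\mathbf Rc$ meets this ball in a point with gap at most $\rho-\sqrt{\rho^2-R^2}\le2HR^2$. If $R>\rho$, then $x_f$ itself has gap at most $R<2HR^2$. After the bisection the gap is thus at most
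$$\min\{R,2HR^2+\epsilon/2\}\le\max\{\epsilon,\Delta_0\}.$$
If $J=0$ we are done. Otherwise put $\Delta_j=2^{-j}\Delta_0$, so that $\epsilon/2<\Delta_J\le\epsilon$. If stage $j$ starts with gap at most $2\Delta_j$, then by Proposition 1 it fails to reach $\Delta_j$ with probability at most $e^{-(J-j+2)}$. These probabilities sum to less than $1/4$.

It remains to count the calls. We have $\sigma^{-2}=\max\{640H/(\tau\Delta),6400H^2\}$, and hence
$$d(R\tau/\sigma)^2\le640\,\tau\,dHR^2/\Delta+6400\,\tau^2dH^2R^2\le7040/\tau.$$
So one call of Halve costs $2N=O(1/\tau)$ oracle calls. In stage $j$ put $T_j=HR^2/\Delta_j$. Then $T_j\ge\max\{1/2,HR\}$ and $d=\min\{n,2^{13}T_j\}$, so
$$1/\tau=O\left(\min\left\{T_j,\ \sqrt{nT_j}+(nH^2R^2)^{1/3}\right\}\right).$$
Also $T_j\le2^{1-(J-j)}T$ and $J=O(\log(R/\epsilon))$. We multiply by $J-j+2$ and sum over $j$. Since $\sum_i(i+2)2^{-i/2}$ converges, this gives the first bound.

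Finally, if $H\epsilon^2\le nR$, then
$$\frac{(nH^2R^2)^{1/3}}{\sqrt{nT}}=\left(\frac{HR}n\right)^{1/6}\left(\frac\epsilon R\right)^{1/2}\le\left(\frac\epsilon R\right)^{1/6}.$$
This absorbs the factor $\log^2(R/\epsilon)$ and gives the second bound. $\square$

**Proof of Corollary 1:** Take $H=n\delta$ and $R=D$. We show that the bisection can be omitted, which removes the additive logarithm. Since the sublevel set is bounded and $n\ge2$, $K$ is not a slab. Let $a\le D$ be the gap of $x_f$.

If $D\ge2\rho$, then $a\le D\le HD^2$. Otherwise the sphere bounding $B_{x^*}$ has a point with gap $a$. This point lies in the sublevel set, at distance $\sqrt{2\rho a}$ from $x^*$, so again $a\le HD^2$. In both cases $a\le\Delta_0$, and the stages can start from $x_f$. $\square$

### 4.1. Application example: Probabilistic Constrained Programming

As in [8], let $K=\{x:\Pr(Ax\ge b)\ge\gamma\}$, where $0<\gamma<1$, the $m\times n$ matrix $A$ has unit rows $A^{(i)}$, and $b$ is random. Our assumptions differ from those of [8]:

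- The $b_i$ are independent, with positive, continuously differentiable, log-concave densities $h_i$ satisfying $|h_i'|\le\kappa h_i$. Logistic distributions are an example.
- Some unit vector $u$, which need not be known, satisfies $A^{(i)}u\ge\alpha>0$ for all $i$. If $A\ge0$, one can always take $\alpha=1/\sqrt n$.

**Proposition 2** *Under these assumptions, Driftgreedy with $H=2\kappa/\alpha$ has the guarantee of Theorem 1 and makes $O(\log(R/\epsilon)+\kappa R^2/(\alpha\epsilon))$ calls, with no further dependence on $m$ or $n$.*

**Proof:** Let $P_i$ be the distribution function of $b_i$ and $\psi_i=-\ln P_i$, which is convex by [13]. Then $K=\{G\le-\ln\gamma\}$ with $G(x)=\sum_i\psi_i(A^{(i)}x)$. Integrating $h_i'\le\kappa h_i$ gives $h_i\le\kappa P_i$. Hence
$$\psi_i''=-h_i'/P_i+(h_i/P_i)^2\le2\kappa|\psi_i'|.$$
All $\psi_i'$ are negative, so $|\nabla G|\ge-u\cdot\nabla G\ge\alpha\sum_i|\psi_i'|>0$. Thus $\operatorname{tr}\nabla^2G=\sum_i\psi_i''\le(2\kappa/\alpha)|\nabla G|$. By Taylor's theorem, Definition 1 holds with
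$$\nu_x=\frac{\nabla G(x)}{|\nabla G(x)|},\qquad Q_x=\frac{\nabla^2G(x)}{2|\nabla G(x)|}+\frac\kappa{\alpha n}I.$$
This matrix has trace at most $2\kappa/\alpha$, so Theorem 1 applies. $\square$

## 5. A lower bound

We now consider arbitrary randomized algorithms with a fixed budget of membership calls. On every instance they must return a feasible point with gap at most $\epsilon$ with probability at least $2/3$.

**Theorem 2** *There is an absolute constant $C$ such that the following holds for $n\ge C$.*

*(a) In the setting of Theorem 1, if $\epsilon\le R/C$ and $T\ge C$, every algorithm needs $\Omega(\log(R/\epsilon)+\min\{T,\sqrt{nT},n^2\})$ calls.*

*(b) In the setting of Corollary 1, if $\epsilon\le D/C$ and $\delta D^2/\epsilon\ge C$, every algorithm needs $\Omega(\min\{nD\sqrt{\delta/\epsilon},n^2\})$ calls.*

Under these hypotheses, (1) is therefore optimal when $T\le n^3$ and $H\epsilon^2\le nR$. Likewise, the problem of [8] has complexity $\Theta(nD\sqrt{\delta/\epsilon})$ when $\delta D^2/\epsilon\le n^2$ and $\delta\epsilon^2\le D$. The proof uses the following result.

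**Theorem 3** (Dorn et al. [5, Theorem 2.1]) *Let $k\ge1$, $L,r>0$ and $0<\epsilon'\le Lr^2/32$. Consider the positive definite quadratics $f$ on $\mathbf R^k$ with $\nabla^2f\preceq LI$ and minimizer of norm at most $r$. A randomized algorithm that finds an $\epsilon'$-minimizer of every such $f$ with probability at least $2/3$ needs a budget of at least $2^{-12}k\min\{k,\sqrt{Lr^2/\epsilon'}\}$ exact function values.*

**Proof of Theorem 2:** In part (b) put $R=D$. Let $r=2^{-21}R$ and take $C\ge2^{39}$. An integer $k\le n-1$ and a real $S\in[8,8k]$ will be chosen below. Put $L=S^2\epsilon/r^2$. By Theorem 3, finding a $2\epsilon$-minimizer of an unknown $f$ requires at least $2^{-15}kS$ values. We solve this problem using a membership algorithm with budget $M$.

Let $g(u)=f(u)+\epsilon|u|^2/r^2$. Then $(2\epsilon/r^2)I\preceq\nabla^2g\preceq2LI$ and $\min g\le\min f+\epsilon$. So the minimizer $u_g$ has norm at most $r$, and an $\epsilon$-minimizer of $g$ is a $2\epsilon$-minimizer of $f$.

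We first find a starting point with a small sublevel set. Central differences give the exact gradient of $g$ from $2k$ values. After $m\ge0$ steps from the origin, the accelerated gradient method has error at most $4Lr^2/(m+1)^2$ ([11], [1, Theorem 4.4]). With $m=\lfloor2^{-18}S\rfloor$ we obtain $u_0$ with $g(u_0)-\min g\le2^{38}\epsilon$. Including the evaluation of $g(u_0)$, this costs at most $2^{-17}kS+1$ values. Define
$$K=\{(u,v,t)\in\mathbf R^k\times\mathbf R^{n-k-1}\times\mathbf R:t\ge g(u)\},\qquad c=(0,0,1),\qquad x_f=(u_0,0,g(u_0)).$$

By strong convexity, $g(u)\le g(u_0)$ implies $|u-u_g|\le2^{19}r$. So the points of $K$ with $v=0$ and $t\le g(u_0)$ form a set of diameter at most $2^{20}r+2^{38}\epsilon\le R$. This set contains $x_f$ and a minimizer. For $k=n-1$ it is the whole sublevel set.

At a border point $x$, the normal $\nu$ is the vector $(\nabla g(u),0,-1)$ divided by its length, which is at least 1. Let $y_u$ denote the first $k$ coordinates of $y$. Since $\nabla^2g\preceq2LI$, the inequality $\nu\cdot y+L|y_u|^2\le0$ implies $x+y\in K$. Thus $K$ is $L$-smooth, and it is $kL$-smooth in the mean.

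One value of $f$ answers one membership call. Whenever these sets belong to the class under consideration, we therefore have
$$M+1+2^{-17}kS\ge2^{-15}kS.$$
This gives $M=\Omega(kS)$ once $k$ exceeds a constant.

For (b) take $k=n-1$ and $S=\min\{8k,r\sqrt{\delta/\epsilon}\}$. Then $L\le\delta$, and $S\ge8$ for large $C$. This proves (b).

For (a) put $T'=Hr^2/\epsilon=2^{-42}T$, and take
$$k=\min\{n-1,\lfloor T'/64\rfloor\},\qquad S=\min\{8k,\sqrt{T'/k}\}.$$
Then $S\ge8$ and $kL\le H$, and $k$ is large if $C$ is. If $k<n-1$, then $kS\ge8k=\Omega(T)$. Otherwise $kS=\Omega(\min\{n^2,\sqrt{nT}\})$.

For the logarithmic term take $x_f=0$ and the halfspaces $\{c\cdot x\ge-3j\epsilon\}$ for integers $0\le j\le R/(3\epsilon)$. No answer is correct for two of them. For each choice of its random bits the algorithm has at most $2^M$ possible answers, so $2^M\ge\frac23\cdot R/(3\epsilon)$. The larger of the two lower bounds is at least half their sum, which proves (a). $\square$

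## 6. Open Problems

Two parameter ranges are not settled here. When $H\epsilon^2>nR$, the term $(nH^2R^2)^{1/3}\log^2(R/\epsilon)$ can dominate, and we do not know whether it is necessary. When $T$ is much larger than $n^3$, the general method of [9] gives the better bound. It would be interesting to approach that bound by a local method.

We have made no attempt to optimize the constants, and they are far too large for direct use. A version that adjusts $\tau$ and $\eta$ from the observed acceptance rate, without knowing $H$ or $R$, would be a natural next step.
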